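\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}

\title{The Maximum Number of Strict Local Minimizers of a Quadratic
Fractional Program with One Quadratic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let (P) be the problem of minimizing a ratio of two quadratic functions of
$n$ variables subject to $u\le g(x)\le v$, where $g$ is quadratic and the
denominator is positive on the feasible set. We prove that, if the constraint
is one-sided or an equality, the strict local minimizers of (P) are affinely
independent, so that there are at most $n+1$ of them. With a two-sided
constraint there are at most $2n+1$. These bounds need no constraint
qualification, definiteness or compactness, and both are attained for every
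$n\ge1$. The first is attained by regularized total least squares problems.
When the feasible set is an ellipsoid, the vertices of any inscribed simplex
can occur as the strict local minimizers. In that case there are also fewer
than $4+\log_2\kappa$ local non-global minimizers, where $\kappa$ is the ratio
of the largest to the smallest value of the denominator on the boundary, and
the logarithmic order is sharp. The upper bounds come from one identity, which
shows that local non-global minimizers with different values form obtuse
angles in the metric of the denominator. It contains Mart\'{\i}nez's
uniqueness theorem for the trust region subproblem. It also implies that the
second smallest eigenvalue of a real symmetric $N\times N$ pencil $A+\mu H$
has at most $N-1$ strict local minima, which is again sharp.
\end{abstract}

\section{Introduction}
\label{sec:1}
Our subject is the set of local minimizers of
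\begin{equation}\label{P}
{\rm (P)}\qquad \inf\left\{\frac{f_1(x)}{f_2(x)}:x\in X\right\},\qquad
X=\{x\in\R^n:u\le g(x)\le v\}.
\end{equation}
Here $n\ge1$, the functions $f_1,f_2,g$ are real polynomials of degree at most
two, and $u\le v$ with $u\in\R\cup\{-\infty\}$, $v\in\R\cup\{+\infty\}$. As in
Nguyen, Sheu and Xia \cite{NSX}, we always assume that (P) is {\it
well-defined}, meaning that $f_2>0$ on $X$. The case $f_2=1$ is the
generalized trust region subproblem. Another important case is the
regularized total least squares problem \cite{GHO}
\begin{equation}\label{RTLS}
{\rm (RTLS)}\qquad \inf\left\{\frac{\|Cx-b\|^2}{1+\|x\|^2}:\|Lx\|^2\le\rho\right\}.
\end{equation}

The global side of (P) is well understood. Beck and Teboulle \cite{BT} found an
exact semidefinite programming (SDP) reformulation for the constraint
$\|Lx\|^2\le\rho$ under technical conditions. Nguyen, Sheu and Xia \cite{NSX}
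treated general one-sided constraints, and two-sided constraints under a
constraint qualification. They located the difficulty in the equality
constrained problem, and asked for a stronger S-lemma with equality and for
the geometry behind it. The stronger lemma was proved by Xia, Wang and Sheu
\cite{XWS}; see \cite{Xia} for later developments. As far as optimal values
are concerned, a ratio behaves much like a single quadratic function.

It is natural to ask whether the same is true of local minimizers. These are
the points at which a descent method can stop. They are also the candidates
that have to be examined when added constraints cut off the global solution
\cite{BM}. For $f_2=1$ there are very few. Mart\'{\i}nez \cite{Mar} proved that
a quadratic function has at most one local non-global minimizer on a ball or a
sphere, and Wang, Song and Xia \cite{WSX} showed that its value is the second
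smallest stationary value. General quadratic constraints were studied by Taati
and Salahi \cite{TS} and by Ai, Zhang and Yuan \cite{AZY}, who obtained the
bound two when the Hessians have a definite linear combination. The growth of
the objective near minimizers on a quadric was recently determined in
\cite{WuXia}.

These counts do not carry over to a ratio. A local minimizer of (P) with value
$\lambda$ is a local minimizer of Dinkelbach's function $f_1-\lambda f_2$
\cite{Dink}. But minimizers with different values belong to different
subproblems, so a bound for each subproblem does not bound their total number.
Song, Liu, Wang and Xia \cite{SLWX} derived optimality conditions for the
local minimizers of homogeneous quadratic programs with two constraints, a
class that contains (RTLS), and showed that there can be infinitely many
non-strict ones. To our knowledge, the only earlier estimate for the number of
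strict local minimizers comes from counting all stationary points. For generic
data, B\'ezout's theorem allows $n(n+1)$ of these on a quadric; compare
\cite{SLB}.

We show that the true answer is linear in $n$, and we find it exactly.
\begin{enumerate}
\item If the constraint is one-sided or an equality, the strict local
minimizers of (P) are {\it affinely independent}. Hence there are at most
$n+1$. In the two-sided case there are at most $2n+1$ (Theorem \ref{main}).
\item Both bounds are attained for every $n$ (Example \ref{twosided} and
Theorem \ref{converse}). On the boundary of an ellipsoid, affine independence
is the only restriction on the positions of the minimizers. In particular,
(RTLS) can have $n$ local non-global minimizers in spite of its exact SDP
reformulation.
\item On an ellipsoid, many local minimizers require a badly scaled
denominator. If $f_2$ varies by a factor $\kappa$ on the boundary, there are
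fewer than $4+\log_2\kappa$ local non-global minimizers in any dimension, and
this order cannot be improved (Theorem \ref{ell} and Example \ref{explicit}).
\end{enumerate}

The idea is to use the S-lemma with equality on the {\it denominator}. On the
quadric that carries the minimizers, $f_2$ agrees with a positive semidefinite
form $D$ in the homogeneous coordinates $\hat x=(x,1)$. We test the second
order condition at one local minimizer along a tangent vector built from a
lower local minimizer and a third, still lower, point. The outcome is that,
with suitable signs, local non-global minimizers with different values form
pairwise obtuse angles for $D$. It is classical that a space of dimension $r$
holds at most $r+1$ such vectors \cite{Ran}. For $f_2=1$ the form $D$ has rank
one, which explains the small counts quoted above. The exact bound follows by
repeating the argument with $D$ replaced by the positive semidefinite matrix
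that certifies global optimality.

Section \ref{sec:2} proves the obtuse angle property in homogeneous form.
Section \ref{sec:3} derives the bounds for (P) and constructs a problem with
$2n+1$ strict local minimizers. Section \ref{sec:4} treats ellipsoids. Section
\ref{sec:5} gives the application to eigenvalues of matrix pencils, and
Section \ref{sec:6} lists some open questions.

\section{Local minimizers of a ratio of quadratic forms on a quadric}
\label{sec:2}
For a symmetric matrix $S$ we write $S(y,z)=y^TSz$ and $S(y)=y^TSy$. In this
section $A,D,H$ are real symmetric matrices of order $N$ with $D\succeq0$, and
we consider
\begin{equation}\label{H}
{\rm (HP)}\qquad \inf\left\{R(y)=\frac{A(y)}{D(y)}:y\in Z\right\},\qquad
Z=\{y\in\R^N:H(y)=0,\ D(y)>0\}.
\end{equation}
If $D\succ0$, the infimum is attained, since $y$ may be restricted to the unit
sphere.

\subsection{The S-lemma with equality and optimality conditions}
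We use the following form of the result of Xia, Wang and Sheu.

\begin{theorem}[S-lemma with equality \cite{XWS}]\label{slemma}
Let $f$ and $h$ be quadratic functions on a Euclidean space. Suppose that $h$
is not affine and takes both positive and negative values. If $f\ge0$ on
$\{h=0\}$, then $f+\mu h\ge0$ everywhere for some $\mu\in\R$.
\end{theorem}

\begin{lemma}\label{kkt}
Let $p$ be a local non-global minimizer of {\rm(HP)} and let $\lambda=R(p)$.
Then $Hp\ne0$, and so $H$ is indefinite. There is a unique $\mu\in\R$ for which
$M=A-\lambda D+\mu H$ satisfies $Mp=0$. Moreover,
\begin{equation}\label{soc}
M(y)\ge0\quad\text{whenever}\quad H(p,y)=0.
\end{equation}
\end{lemma}
\begin{proof}
The point $p$ is a local minimizer, with value $0$, of the form $A-\lambda D$
on the cone $\{H(y)=0\}$. Suppose that $Hp=0$. For every $z\in Z$ the line
$p+tz$ then lies in the cone. The polynomial $t\mapsto(A-\lambda D)(p+tz)$ has
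a local minimum at $0$, so its coefficient of $t^2$ is nonnegative. This says
that $R(z)\ge\lambda$ for all $z\in Z$, a contradiction. Hence $Hp\ne0$. The
other assertions are the standard first and second order necessary conditions.
\end{proof}

We call $M$ the {\it Lagrangian matrix} of $p$.

\subsection{The obtuse angle lemma}
The next lemma compares two Lagrangian matrices. It is stated algebraically
because we shall apply it with two different choices of $D$.

\begin{lemma}[Obtuse angle lemma]\label{key}
Let $M,M',D,H$ be symmetric matrices with
$$D\succeq0,\qquad M'=M-\alpha D+\beta H,\qquad \alpha\ge0,\quad\beta\in\R.$$
Let $p,q,z$ satisfy
$$H(p)=H(q)=H(z)=0,\qquad Mp=M'q=0,\qquad D(p)>0,\qquad M(z)<0,$$
and suppose that $M'(y)\ge0$ whenever $H(q,y)=0$. Put $w=H(q,z)p-H(p,q)z$.\\
{\rm(i)} If $\alpha=0$, then $H(p,q)=0$.\\
{\rm(ii)} If $\alpha>0$, then
\begin{equation}\label{obtuse}
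2D(p,q)H(p,z)H(q,z)<-D(w)\le0.
\end{equation}
\end{lemma}
\begin{proof}
Since $M(p,q)=M'(p,q)=0$, we have $\beta H(p,q)=\alpha D(p,q)$. Also
$$M(w)=H(p,q)^2M(z),\qquad H(w)=-2H(p,q)H(p,z)H(q,z).$$
As $H(q,w)=0$, we obtain
\begin{equation}\label{identity}
0\le M'(w)=H(p,q)^2M(z)-\alpha\Big[D(w)+2D(p,q)H(p,z)H(q,z)\Big].
\end{equation}
If $\alpha=0$, this forces $H(p,q)=0$, because $M(z)<0$. If $\alpha>0$, then
$M'(p)=-\alpha D(p)<0$, and the hypothesis on $M'$ gives $H(p,q)\ne0$. The
first term on the right of (\ref{identity}) is then negative, so the bracket
is negative too.
\end{proof}

We also need the classical fact about obtuse systems of vectors, in terms of
their Gram matrix.

\begin{lemma}\label{gram}
Let $G\succeq0$ have negative off-diagonal entries. Then no vector in $\ker G$
has two entries of opposite signs. Consequently $\dim\ker G\le1$.
\end{lemma}
\begin{proof}
If $Gc=0$ and $c_ic_j<0$ for some $i,j$, the vector $|c|$ of absolute values
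satisfies $G(|c|)<G(c)=0$, which is impossible. A subspace of dimension two
contains a nonzero vector whose entries sum to zero, and this gives the second
assertion.
\end{proof}

\subsection{Linear independence of local minimizers}

\begin{theorem}\label{hom}
Let $p_1,\dots,p_k$ be local non-global minimizers of {\rm(HP)} with
$R(p_1)<\dots<R(p_k)$.\\
{\rm(a)} Let $z\in Z$ satisfy $R(z)<R(p_1)$. Then $H(p_i,z)\ne0$ for all $i$.
If the signs of the $p_i$ are chosen so that these numbers have a common sign,
then $D(p_i,p_j)<0$ for $i\ne j$. In particular, $k\le{\rm rank}\,D+1$.\\
{\rm(b)} If $D\succ0$ and $z$ is a global minimizer, then $z,p_1,\dots,p_k$ are
linearly independent. In particular, $k\le N-1$.
\end{theorem}
\begin{proof}
Let $\lambda_i=R(p_i)$, and let $M_i=A-\lambda_iD+\mu_iH$ be the Lagrangian
matrix of $p_i$.

(a) Such a $z$ exists because $p_1$ is not global. We have
$M_i(z)=(R(z)-\lambda_i)D(z)<0$, so $H(p_i,z)\ne0$ by (\ref{soc}). For $i<j$,
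apply Lemma \ref{key}(ii) with $p=p_i$, $q=p_j$, $M=M_i$, $M'=M_j$ and
$\alpha=\lambda_j-\lambda_i$. It gives $D(p_i,p_j)<0$. By Lemma \ref{gram}, the
matrix $(D(p_i,p_j))$ has rank at least $k-1$. Its rank is at most that of
$D$.

(b) By (a) we may assume that $H(p_i,z)>0$ for all $i$. Let $\lambda^*=R(z)$.
The form $A-\lambda^*D$ is nonnegative on $\{H(y)=0\}$, and $H$ is indefinite.
Theorem \ref{slemma} provides $\mu^*$ with
$$D^*=A-\lambda^*D+\mu^*H\succeq0.$$
Since $D^*(z)=0$, we have $D^*z=0$. Put $\gamma_i=1/(\lambda_i-\lambda^*)>0$ and
$$M_i^*=\gamma_iM_i=\gamma_iD^*-D+\gamma_i(\mu_i-\mu^*)H.$$
For $i<j$ we have $M_j^*=M_i^*-(\gamma_i-\gamma_j)D^*+\beta H$ for some $\beta$,
and $\gamma_i-\gamma_j>0$. Furthermore, $D^*(p_i)=D(p_i)/\gamma_i>0$ and
$M_i^*(z)=-D(z)<0$. Thus Lemma \ref{key}(ii) applies with $D^*$ in place of
$D$. It shows that the positive semidefinite matrix $G=(D^*(p_i,p_j))$ has
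negative off-diagonal entries.

Now suppose that $c_0z+\sum_ic_ip_i=0$, and let $c=(c_1,\dots,c_k)^T$. From
$D^*z=0$ we get $Gc=0$. By Lemma \ref{gram}, either $c\ge0$ or $c\le0$. On the
other hand, $H(z)=0$ gives
$$\sum_{i=1}^kc_iH(p_i,z)=0,$$
and every $H(p_i,z)$ is positive. Hence $c=0$, and then $c_0=0$.
\end{proof}

Minimizers with equal values are covered by the other part of Lemma \ref{key}.

\begin{lemma}\label{tie}
If $p$ and $q$ are local non-global minimizers of {\rm(HP)} with the same value
$\lambda$, then the forms $H$ and $A-\lambda D$ vanish on the span of $p$ and
$q$.
\end{lemma}
\begin{proof}
Let $M,M'$ be the Lagrangian matrices of $p,q$, and choose $z\in Z$ with
$R(z)<\lambda$. Lemma \ref{key}(i) gives $H(p,q)=0$, so $H$ vanishes on the
span. So does $M$, because $Mp=0$ and $M(q)=0$. Finally, $A-\lambda D$ differs
from $M$ by a multiple of $H$.
\end{proof}

\section{The number of local minimizers under a one-sided or two-sided quadratic constraint}
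\label{sec:3}
The {\it boundary quadrics} of (P) are the sets $Q=\{h=0\}$, where $h=g-v$ if
$v$ is finite and $h=u-g$ if $u$ is finite. When $u=v$ we count only one. Let
$m\in\{0,1,2\}$ be their number. For each of them,
$$Q\subset X\subset\{h\le0\}.$$
We call $Q$ {\it proper} if $h$ is not affine and takes both signs. Otherwise
$Q$ is empty or an affine subspace.

Write $\hat x=(x,1)\in\R^{n+1}$, and let $F_1,F_2,H$ be the symmetric matrices
with $f_i(x)=F_i(\hat x)$ and $h(x)=H(\hat x)$. If $Q$ is proper, then
well-definedness and Theorem \ref{slemma} give $c\in\R$ with
\begin{equation}\label{D}
D=F_2+cH\succeq0.
\end{equation}
Consider (HP) with $A=F_1$ and $N=n+1$. For $x\in Q$ we have $\hat x\in Z$ and
$R(\hat x)=f_1(x)/f_2(x)$. Every point of $Z$ near $\hat x$ is a multiple of
$\hat x'$ for some $x'\in Q$ near $x$. Hence a local non-global minimizer of
$f_1/f_2$ on $Q$ gives a local non-global minimizer of (HP).

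\subsection{The upper bounds}

\begin{lemma}\label{bdry}
A local non-global minimizer $x$ of {\rm(P)} lies on a boundary quadric $Q$. If
$Q$ is proper, then $x$ is a local non-global minimizer of $f_1/f_2$ on $Q$.
Otherwise $x$ is a global minimizer of $f_1/f_2$ on $Q$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the value at $x$ and put $f=f_1-\lambda f_2$. Then $x$ is a
local minimizer of $f$ on $X$ with $f(x)=0$, and $f$ is negative somewhere on
$X$. On an affine space, a local minimizer of a quadratic function is global.
This excludes $u<g(x)<v$, and it proves the last assertion.

Let $Q$ be proper. Clearly $x$ is a local minimizer on $Q$. If $u=v$, there is
nothing more to prove. So let $u<v$, in which case $X$ coincides with
$\{h\le0\}$ near $x$.

Suppose that $\nabla h(x)=0$. For $x'\in X$ we then have
$h(x+t(x'-x))=t^2h(x')\le0$. The line through $x$ and $x'$ is therefore
feasible near $x$, and so $f(x')\ge0$. This is a contradiction. Hence
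$\nabla h(x)\ne0$, and $x$ has a unique multiplier $\mu$, which is nonnegative.

If $f$ were nonnegative on $Q$, Theorem \ref{slemma} would give $\mu'$ with
$f+\mu'h\ge0$ on $\R^n$. This function vanishes at $x$, so its gradient does
too, and $\mu'=\mu$. Then $f\ge-\mu h\ge0$ on $X$, again a contradiction.
\end{proof}

\begin{theorem}\label{values}
Suppose that, for each proper boundary quadric, $c$ can be chosen in
{\rm(\ref{D})} so that $D\succ0$. Then the local minimizers of {\rm(P)}, strict
or not, take at most $mn+1$ different values.
\end{theorem}
\begin{proof}
The global minimizers account for at most one value. By Lemma \ref{bdry}, the
other local minimizers lie on the boundary quadrics. On a proper one they take
at most $n$ values, by Theorem \ref{hom}(b). On any other they take at most one
value, and $1\le n$.
\end{proof}

The hypothesis of Theorem \ref{values} holds for (RTLS), where $F_2=I$. For
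strict local minimizers it can be dropped.

\begin{theorem}[Main theorem]\label{main}
Let {\rm(P)} be well-defined.\\
{\rm(a)} If $u=-\infty$, $v=+\infty$ or $u=v$, then the strict local minimizers
of {\rm(P)} are affinely independent. In particular, there are at most $n+1$ of
them.\\
{\rm(b)} In all cases, {\rm(P)} has at most $2n+1$ strict local minimizers.
\end{theorem}
\begin{proof}
Let $x_1,\dots,x_r$ be distinct strict local minimizers. We first show that
$r\le mn+1$. Put $\varphi=f_1/f_2$. Choose disjoint closed balls $U_i$ centered
at $x_i$ such that $x_i$ is the only minimizer of $\varphi$ on $X\cap U_i$. The
vectors $\hat x_i/f_2(x_i)$ are distinct, so there is an affine function $\ell$
for which the numbers $\ell(x_i)/f_2(x_i)$ are distinct. For $\varepsilon>0$
define
$$\varphi_\varepsilon(x)=\frac{f_1(x)+\varepsilon\ell(x)}{f_2(x)+\varepsilon^2(1+\|x\|^2)}.$$
On the compact set $X\cap U_i$ we have
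$\varphi_\varepsilon=\varphi+\varepsilon\ell/f_2+O(\varepsilon^2)$ uniformly.
Let $x_i(\varepsilon)$ minimize $\varphi_\varepsilon$ on this set. Then
$x_i(\varepsilon)\to x_i$ as $\varepsilon\to0$, so $x_i(\varepsilon)$ is a local
minimizer on $X$ for small $\varepsilon$. From
$\varphi_\varepsilon(x_i(\varepsilon))\le\varphi_\varepsilon(x_i)$ and
$\varphi(x_i(\varepsilon))\ge\varphi(x_i)$ we get
$$\varphi_\varepsilon(x_i(\varepsilon))=\varphi(x_i)+\varepsilon\frac{\ell(x_i)}{f_2(x_i)}+o(\varepsilon).$$
These $r$ values are distinct for small $\varepsilon$. The perturbed problem
satisfies the hypothesis of Theorem \ref{values}, because the matrix in
(\ref{D}) becomes $D+\varepsilon^2I$. Hence $r\le mn+1$, which proves (b).

In case (a) we have $m\le1$. Suppose that $x_1,\dots,x_r$ are affinely
dependent. Their affine hull then has dimension $n'$ with $1\le n'\le r-2$. The
restriction of (P) to the hull is a well-defined problem of the same type, and
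the $x_i$ are still strict local minimizers. The bound just proved gives
$r\le n'+1\le r-1$, a contradiction.
\end{proof}

A denominator of low rank gives a bound that does not involve $n$.

\begin{corollary}\label{rank}
Let $Q$ be a proper boundary quadric and let $D$ be as in {\rm(\ref{D})}. The
local non-global minimizers of {\rm(P)} on $Q$ take at most ${\rm rank}\,D+1$
values, and at most ${\rm rank}\,D+1$ of them are strict.
\end{corollary}
\begin{proof}
The first assertion follows from Lemma \ref{bdry} and Theorem \ref{hom}(a). If
two distinct such minimizers have the same value, Lemma \ref{tie} shows that
the line through them lies in $Q$ and that the ratio is constant on it. Then
neither is strict.
\end{proof}

\begin{rem}\rm
For $f_2=1$ we may take $c=0$, and $D$ has rank one. Corollary \ref{rank} then
gives the bound two of \cite{AZY} for strict local non-global minimizers, with
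no assumption that the Hessians have a definite combination.
\end{rem}

\subsection{An example with $2n+1$ strict local minimizers}

\begin{exam}\label{twosided}
For every $n\ge1$ there is a problem {\rm(P)} with $u=-1$, $v=1$ and
$F_2\succ0$ that has $2n+1$ strict local minimizers.
\end{exam}

We construct it in three steps. Let $t_a=\theta^a$ for $a=1,\dots,n$, where
$\theta$ is large. For $\xi\in\R^n$ put
$$S(\xi)=\sum_a\xi_a,\qquad T(\xi)=\sum_at_a\xi_a,\qquad
\psi(\xi)=\frac{T(\xi)^4}{S(\xi)^2}.$$

\noindent\emph{Step 1: interpolation.} Define symmetric matrices $A,D$ of order
$n$ by
\begin{equation}\label{interp}
A_{ij}+t_j^6D_{ij}=2t_it_j^3-t_j^4\quad(1\le i,j\le n),\qquad
D_{jj}=\tfrac12t_j^{-2}.
\end{equation}
For $i\ne j$, the equations indexed by $(i,j)$ and $(j,i)$ determine $A_{ij}$
and $D_{ij}$. For $i=j$ we get $A_{jj}=t_j^4/2$. The right side of the first
equation in (\ref{interp}) equals $\frac12\partial_i\psi(e_j)$, where $e_j$ is
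the $j$th unit vector. Hence the function
$$\Phi_j(\xi)=A(\xi)+t_j^6D(\xi)-\psi(\xi)$$
and its gradient vanish at $e_j$.

For $i<j$, solving (\ref{interp}) gives $D_{ij}=O(t_j^{-2})$ and
$A_{ij}=O(t_i^3t_j)$ as $\theta\to\infty$. Thus $D_{ij}/\sqrt{D_{ii}D_{jj}}$ and
$A_{ij}/\sqrt{A_{ii}A_{jj}}$ are $O(1/\theta)$. For large $\theta$, therefore,
$$A\succeq\tfrac14{\rm diag}(t_a^4),\qquad D\succeq\tfrac14{\rm diag}(t_a^{-2}).$$
Fix $j$ and put $\tau_a=t_j\max\{t_a,t_j\}$. Then
$t_a^4+t_j^6t_a^{-2}\ge\theta^2\tau_a^2$ for $a\ne j$, whereas
$$|\partial_a\partial_b\psi(e_j)|=|12t_j^2t_at_b-8t_j^3(t_a+t_b)+6t_j^4|\le34\tau_a\tau_b.$$
We can thus fix $\theta$ so large that, for every $j$, the Hessian of $\Phi_j$
at $e_j$ is positive definite on $\{\xi_j=0\}$.

\medskip
\noindent\emph{Step 2: $2n$ minimizers.} For $\eta\ge0$ let
$W(s,\xi)=T(\xi)+\eta s$, where $s\in\R$. Consider the following homogeneous
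problem, regarded as a problem on the projective space of $\R\times\R^n$:
\begin{equation}\label{twoprob}
\text{minimize}\quad\frac{A(\xi)-s^2}{D(\xi)+\eta s^2}\quad\text{subject to}\quad
-W^2\le sS(\xi)\le W^2.
\end{equation}
First let $\eta=0$, and use the chart $\xi_j=1$. Near $(\pm t_j^2,e_j)$ the
constraint reads $\pm s\le T^2/S$. The objective has a negative derivative with
respect to $|s|$. On the boundary it equals $-t_j^6+\Phi_j(\xi)/D(\xi)$, which
has a nondegenerate minimum at $e_j$ by Step 1. Each of these $2n$ points
therefore has a nonzero constraint gradient and a positive multiplier, and
satisfies the second order sufficient condition. By the implicit function
theorem \cite{Fia}, they persist as $2n$ distinct strict local minimizers for
small $\eta>0$.

\medskip
\noindent\emph{Step 3: the last minimizer.} Fix such an $\eta$. Since $A$ and
$D$ are positive definite, the objective of (\ref{twoprob}) is at least
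$-1/\eta$, with equality only for $\xi=0$. The point $(1,0)$ is feasible, so it
is one more strict local minimizer. All $2n+1$ points satisfy $W\ne0$ if $\eta$
is small. On the affine space $\{W=1\}\cong\R^n$, problem (\ref{twoprob}) has
the form (P) with $g=sS(\xi)$, $u=-1$, $v=1$ and $F_2\succ0$. This completes
the example.

\section{Quadratic fractional programming over an ellipsoid}
\label{sec:4}
In this section $X$ is an ellipsoid with nonempty interior, or the boundary of
one. In both cases $Q$ denotes the boundary, which is a proper quadric. After
an affine change of variables and a scaling of $h$, we may assume that
$h(x)=\|x\|^2-1$. Then
\begin{equation}\label{lorentz}
H(\hat x,\hat x')=x^Tx'-1\in[-2,0)\quad\text{for distinct }x,x'\in Q.
\end{equation}

\subsection{Every inscribed simplex occurs}
The following result is a converse to Theorem \ref{main}(a).

\begin{theorem}\label{converse}
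Let $x_1,\dots,x_{n+1}\in Q$ be affinely independent, and let
$\lambda_1<\dots<\lambda_{n+1}$. There are quadratic functions $f_1,f_2$ with
$F_2\succ0$ such that the strict local minimizers of $f_1/f_2$ on $X$ are
exactly $x_1,\dots,x_{n+1}$, with the values $\lambda_1,\dots,\lambda_{n+1}$.
\end{theorem}
\begin{proof}
The vectors $p_j=\hat x_j$ form a basis of $\R^{n+1}$. Let $V_j$ be the span of
$p_1,\dots,p_j$, and let $T_j=\{y:H(p_j,y)=0\}$. A vector of $T_j$ has the form
$y=tp_j+(e,0)$ with $e^Tx_j=0$, and then $H(y)=\|e\|^2$. So $H$ is positive on
$T_j\setminus\R p_j$.

By induction on $j$ we construct forms $A$ and $D\succ0$ on $V_j$, and numbers
$\mu_1,\dots,\mu_j>0$, such that $M_i=A-\lambda_iD+\mu_iH$ satisfies
\begin{equation}\label{ind}
M_i(p_i,\cdot)=0\ \text{ on }V_j,\qquad
M_i>0\ \text{ on }(T_i\cap V_j)\setminus\R p_i\qquad(i\le j).
\end{equation}
For $j=1$ take $D(p_1)=1$, $A(p_1)=\lambda_1$ and $\mu_1=1$.

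Suppose that the forms are defined on $V_{j-1}$. Since $H$ is positive definite
on $T_j\cap V_{j-1}$, we can choose $\mu_j>0$ so that $M_j$ is positive
definite there. For $i<j$ define $A(p_i,p_j)$ and $D(p_i,p_j)$ by
$$M_i(p_i,p_j)=0,\qquad M_j(p_i,p_j)=0.$$
These equations have a unique solution because $\lambda_i\ne\lambda_j$.
Finally set $D(p_j)=d$ and $A(p_j)=\lambda_jd$.

For every $d$, the equalities in (\ref{ind}) hold. So does the inequality for
$i=j$, since $T_j\cap V_j=(T_j\cap V_{j-1})\oplus\R p_j$. Let $y_j$ be the
$j$th coordinate in our basis. The parameter $d$ contributes $dy_j^2$ to $D$,
and $(\lambda_j-\lambda_i)dy_j^2$ to $M_i$. A form that is positive definite on
$\{y_j=0\}$ becomes positive definite when a large multiple of $y_j^2$ is
added. We apply this to $D$ on $V_j$, and to $M_i$ on $(T_i\cap V_j)/\R p_i$
for $i<j$. A large $d$ then completes the induction step.

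Put $f_1(x)=A(\hat x)$ and $f_2(x)=D(\hat x)$. By (\ref{ind}), the function
$f_1-\lambda_jf_2$ vanishes at $x_j$ and satisfies there the second order
sufficient condition for a minimum on $X$, with multiplier $\mu_j>0$. Thus
$x_j$ is a strict local minimizer of $f_1/f_2$ with value $\lambda_j$. By
Theorem \ref{main}(a) there are no others.
\end{proof}

\begin{corollary}\label{rtls}
The maximum number of strict local minimizers of {\rm(RTLS)} in $n$ variables
is $n+1$.
\end{corollary}
\begin{proof}
Theorem \ref{main}(a) gives the upper bound. Take $A$ and $D$ from the last
proof. Choose coordinates in $\R^{n+1}$ in which $D=I$ and
$H={\rm diag}(L^TL,-\rho)$, with $L$ nonsingular and $\rho>0$. Adding a multiple
of $D$ to $A$ changes the ratio by a constant, so we may assume that
$A=[C,-b]^T[C,-b]$. The ratio $A(y)/D(y)$ is a function on the set of lines in
the cone $\{H(y)\le0\}$, where it has $n+1$ strict local minimizers. In the new
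coordinates each of these lines meets $\{y_{n+1}=1\}$ exactly once, and on this
hyperplane the problem is (\ref{RTLS}).
\end{proof}

\subsection{On the variation of the denominator}
Define
$$\kappa=\frac{\max_{x\in Q}f_2(x)}{\min_{x\in Q}f_2(x)}\ge1.$$
The next theorem counts all local non-global minimizers, without assuming that
they are strict.

\begin{theorem}\label{ell}
Let $X$ be an ellipsoid with nonempty interior or its boundary, and let $D$ be
as in {\rm(\ref{D})}. Any two distinct local non-global minimizers $x,x'$ of
{\rm(P)} have different values and satisfy
\begin{equation}\label{ellobtuse}
D(\hat x,\hat x')<0.
\end{equation}
Their number $k$ satisfies $k\le n$ and $k<4+\log_2\kappa$.
\end{theorem}
\begin{proof}
By Lemma \ref{bdry}, these points give local non-global minimizers of (HP).
Their values differ, by Lemma \ref{tie} and (\ref{lorentz}). Apply Theorem
\ref{hom}(a) with $z=\hat x^*$, where $x^*$ minimizes the ratio on $Q$. By
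(\ref{lorentz}) no change of sign is needed, and (\ref{ellobtuse}) follows.

For small $\varepsilon>0$ we have $f_2\ge\varepsilon(1+\|x\|^2)$ on $Q$. By
Theorem \ref{slemma}, some choice of $c$ in (\ref{D}) therefore gives
$D\succ0$. Theorem \ref{hom}(b) now shows that $k\le n$.

For the last bound we may assume that $k\ge3$ and that $1\le f_2\le\kappa$ on
$Q$. Order the minimizers $x_1,\dots,x_k$ by increasing value. Put
$p_i=\hat x_i$ and, for $i\ne j$,
$$d_i=D(p_i)\in[1,\kappa],\qquad\delta_{ij}=-H(p_i,p_j)\in(0,2],\qquad
s_{ij}=-\frac{D(p_i,p_j)}{\delta_{ij}}>0.$$
For $i<j<l$, apply (\ref{obtuse}) with $(z,p,q)=(p_i,p_j,p_l)$. Then
$w=\delta_{jl}p_i-\delta_{il}p_j$, and
\begin{align*}
2s_{jl}\delta_{jl}\delta_{ij}\delta_{il}>D(w)
&=\delta_{jl}^2d_i+\delta_{il}^2d_j+2\delta_{jl}\delta_{il}s_{ij}\delta_{ij}\\
&\ge2\delta_{jl}\delta_{il}\left(\sqrt{d_id_j}+s_{ij}\delta_{ij}\right).
\end{align*}
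We have $\sqrt{d_id_j}\ge1\ge\delta_{ij}/2$. Since $D\succeq0$, also
$\sqrt{d_id_j}\ge s_{ij}\delta_{ij}$. Therefore
$$s_{jl}>s_{ij}+\max\{\tfrac12,s_{ij}\}.$$
It follows that $s_{23}>1/2$, and by induction that $s_{k-1,k}>2^{k-4}$.

It remains to show that $s_{ij}<\kappa$. For a unit vector $e\in\R^n$,
$$2D((e,0))\le D((e,1))+D((-e,1))=f_2(e)+f_2(-e)\le2\kappa.$$
Since $p_i-p_j=(x_i-x_j,0)$ and $\|x_i-x_j\|^2=2\delta_{ij}$, we conclude that
$$d_i+d_j+2s_{ij}\delta_{ij}=D(p_i-p_j)\le2\kappa\delta_{ij}.$$
Thus $s_{ij}<\kappa$, and so $2^{k-4}<\kappa$.
\end{proof}

\begin{rem}\rm
For $f_2=1$ and $c=0$ we have $D(\hat x,\hat x')=1$, so (\ref{ellobtuse}) is
impossible and $k\le1$. This is Mart\'{\i}nez's theorem \cite{Mar}. In Lemma
\ref{key} the vector $p$ only has to be stationary. The same argument thus
shows that, on a sphere, no stationary value lies strictly between the global
and the local non-global minimum, as found in \cite{WSX}. For (RTLS) with $L$
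nonsingular and $\rho>0$, inequality (\ref{ellobtuse}) reads $x^Tx'<-1$ in the
original variables.
\end{rem}

The logarithm in Theorem \ref{ell} is of the right order.

\begin{exam}\label{explicit}
For $1\le k\le n$ there is a problem {\rm(P)} on an $n$-dimensional ball with
$\kappa\le4\cdot10^{6k}$ and at least $k$ local non-global minimizers.
\end{exam}

Let $\mu_a=100^a$ for $a=1,\dots,k+1$. For $y\in\R^{k+1}$ and $\nu=1,2$ put
$$C_\nu(y)=\sum_{a,b}\frac{(\mu_a\mu_b)^\nu}{\mu_a+\mu_b}\,y_ay_b.$$
The matrix with entries $\sqrt{\mu_a\mu_b}/(\mu_a+\mu_b)$ has diagonal $1/2$,
and its off-diagonal row sums are at most $2/9$. Its eigenvalues therefore lie
in $[0,3/4]$, and
\begin{equation}\label{cauchy}
0\le C_\nu(y)\le\tfrac34\sum_a\mu_a^{2\nu-1}y_a^2.
\end{equation}
With further variables $w\in\R^{n-k}$, define $h=\|y\|^2+\|w\|^2-1$ and
\begin{align*}
f_1&=2\sum_a\mu_a(y_a-y_a^2)-C_1(y),\\
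f_2&=\sum_a\mu_a^3y_a^2-C_2(y)+\mu_1^3\|w\|^2.
\end{align*}
Let $X$ be the intersection of $\{h\le0\}$ with the hyperplane $\sum_ay_a=1$.
This is an $n$-dimensional ball. By (\ref{cauchy}), $f_2>0$ on $X$, and
$\mu_1^3/4\le f_2\le\mu_{k+1}^3$ on its boundary. Hence
$\kappa\le4\cdot10^{6k}$.

At the point $(e_j,0)$ we have $f_1=-\mu_j/2$ and $f_2=\mu_j^3/2$, so the ratio
is $-\mu_j^{-2}$. Let $L_j=f_1+\mu_j^{-2}f_2+\mu_jh$. At this point
$\nabla_wL_j=0$, and
\begin{align*}
\frac{\partial L_j}{\partial y_a}&=2\mu_a-\frac{2\mu_a\mu_j}{\mu_a+\mu_j}
-\frac{2\mu_a^2}{\mu_a+\mu_j}=0\qquad(a\ne j),\\
\frac{\partial L_j}{\partial y_j}&=-3\mu_j+\mu_j+2\mu_j=0.
\end{align*}
On the tangent space $\{y_j=0\}$, by (\ref{cauchy}), the quadratic part of
$L_j$ is at least
$$\sum_{a\ne j}\left(\mu_j-3\mu_a+\frac{\mu_a^3}{4\mu_j^2}\right)y_a^2+\mu_j\|w\|^2.$$
Every coefficient is positive: the first term dominates $3\mu_a$ for $a<j$, and
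the third does for $a>j$. The $k+1$ points $(e_j,0)$ are thus strict local
minimizers. Their values are distinct, so at least $k$ of them are not global.

\section{On the second eigenvalue of a symmetric pencil}
\label{sec:5}
Let $A,H$ be real symmetric matrices of order $N\ge2$, and let
$\sigma_1(\mu)\le\sigma_2(\mu)\le\cdots$ be the eigenvalues of $A+\mu H$. The
function $\sigma_1$ is concave, and maximizing it is the SDP dual of (HP) with
$D=I$. Critical points of the eigenvalue curves are known to correspond to
stationary points of (HP); see \cite{SLB}. In this language Theorem \ref{hom}
takes the following form.

\begin{theorem}\label{eig}
The function $\sigma_2$ has at most $N-1$ strict local minima on $\R$. The
bound is attained for every $N\ge2$.
\end{theorem}
\begin{proof}
Suppose that $\sigma_2(\mu)$ is a simple eigenvalue with unit eigenvector $p$.
The matrix $M=A-\sigma_2(\mu)I+\mu H$ has kernel $\R p$ and exactly one negative
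eigenvalue. Let $M^+$ be its pseudoinverse. The usual perturbation formulas
give $\sigma_2'(\mu)=H(p)$ and, when this vanishes,
$$\sigma_2''(\mu)=-2M(\zeta),\qquad\zeta=M^+Hp.$$
Within $p^\perp$, the subspace $\{y:H(p,y)=0\}$ is the $M$-orthogonal
complement of $\zeta$. Hence, at a critical point,
\begin{equation}\label{equiv}
\sigma_2''(\mu)>0\iff M\text{ is positive definite on }\{p,Hp\}^\perp.
\end{equation}

Now let $\sigma_2$ have $k$ strict local minima. After any sufficiently small
perturbation of $A$ and $H$, it still has local minima in $k$ disjoint
intervals. The symmetric matrices with a repeated eigenvalue form an algebraic
set of codimension two \cite{vNW}. So we may perturb $A$ to make the spectrum
of $A+\mu H$ simple for all real $\mu$. Replacing $H$ by $H+\varepsilon I$ adds
$\varepsilon\mu$ to $\sigma_2$. By Sard's theorem, we may thus assume that
$\sigma_2''>0$ at the $k$ local minima $\mu_1,\dots,\mu_k$.

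By (\ref{equiv}), the corresponding eigenvectors $p_i$ are local minimizers of
(HP) with $D=I$, and they are strict up to scaling. Since $Hp_i\ne0$, each
$p_i$ determines its multiplier $\mu_i$. Hence no two of them are
proportional. None is global, since otherwise Theorem \ref{slemma} would make
its matrix $M$ positive semidefinite. By Lemma \ref{tie} their values are
distinct. Theorem \ref{hom}(b) gives $k\le N-1$.

For sharpness, take $A,D,H$ from the proof of Theorem \ref{converse} with
$n=N-1$, in coordinates where $D=I$. For $j\ge2$ the matrix $M_j$ is singular.
It has at least $N-2$ positive eigenvalues by (\ref{ind}), and a negative one
because $M_j(p_1)<0$. Thus $\lambda_j=\sigma_2(\mu_j)$ is a simple eigenvalue.
By (\ref{equiv}), the points $\mu_2,\dots,\mu_N$ are strict local minima of
$\sigma_2$. They are distinct because their values are.
\end{proof}

\section{Conclusion and Further Research}
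\label{sec:6}
A well-defined quadratic fractional program has at most $n+1$ strict local
minimizers under a one-sided or equality constraint, and at most $2n+1$ under a
two-sided one. Both numbers occur. An exact SDP reformulation therefore does
not keep the number of local minimizers bounded as the dimension grows. The
S-lemma does control their positions, through the obtuse angles of Lemma
\ref{key}. Their number is bounded independently of $n$ when the denominator
is a positive semidefinite form of bounded rank or, on an ellipsoid, when it
varies by a bounded factor.

Two questions remain open. First, Example \ref{twosided} uses an indefinite
constraint when $n\ge2$, and we have not determined the maximum for the region
between two level sets of a strictly convex $g$. Second, our argument uses the
second order condition for a minimum, so it does not count saddle points. It
would be interesting to know whether every eigenvalue $\sigma_k$ of a symmetric
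pencil of order $N$ has only $O(kN)$ strict local minima.

\end{document}
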